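\documentclass[reqno]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\la}{\lambda}
\newcommand{\R}{\mathbb R}
\newcommand{\Le}{\mathcal L}
\DeclareMathOperator{\tr}{tr}

\title[A plank theorem for integral functionals]{A plank theorem for integral functionals and applications to Dirichlet eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a P\'olya-Szeg\H{o} principle for an arbitrary open set $\Omega\subseteq\R^d$ covered by convex sets whose inradii add up to $a$. Every compactly supported Lipschitz function vanishing outside $\Omega$ can be rearranged into functions of one variable on an interval of length $2a$, without increasing any integral of $F(|u|,|\nabla u|)$ with $F(s,\xi)\geq F(s,0)$. Hence all the integral inequalities of this form pass from the interval to $\Omega$, and their constants remain optimal. In particular, the first Dirichlet eigenvalue of $\Omega$ is at least $\pi^2/(2a)^2$, in every dimension and however the convex sets overlap. For coverings by planks the principle holds in every norm. It contains both the inequalities of Hersch, Protter and Makai for one convex set and the covering theorems of Kadets and Ball. As an application, we find the asymptotic value of the maximin spectral problem for convex partitions of a convex body.
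\end{abstract}

\maketitle

\section{Introduction}

A basic question on partitions is what the cells can tell about the whole. In one dimension they tell a great deal: Tilli and Zucco \cite{tilzuc} studied minimax partitions of an interval for monotone set-functions, and obtained from them the asymptotics of Sturm-Liouville eigenvalues. Their argument rests on the fact that $\la_1^{-1/2}$, where $\la_1$ is the first Dirichlet eigenvalue, behaves like a length. For the operator $-u''$ this is an identity: if an interval $I$ is divided into subintervals $I_j$ with half-lengths $r(I_j)$, then
\begin{equation}\label{onedim}
\la_1(I)^{-1/2}=\sum_j\la_1(I_j)^{-1/2}=\frac2\pi\sum_j r(I_j).
\end{equation}
We ask what remains of \eqref{onedim} in $\R^d$, when the subintervals are replaced by convex sets $K_j$ and $r$ denotes the inradius. The cells can no longer be ordered, and their union $\Omega$ may have any topology.

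Two classical theories give partial answers. On the analytic side, Hersch \cite{hersch} and Protter \cite{protter} proved that $\la_1(K)\geq\pi^2/(2r(K))^2$ for \emph{one} convex set $K$, and Makai \cite{makai} found the analogue for the torsional rigidity; see \cite{brasco,bramaz,prizag,savo} for other exponents and boundary conditions. On the geometric side, Bang's solution \cite{bang} of Tarski's plank problem led to the theorem of Kadets \cite{kadets}, by which a ball covered by convex sets $K_j$ has radius at most $\sum_jr(K_j)$, and to the theorem of Ball \cite{ball}, which says the same for planks in any normed space; see the survey \cite{verreault}. Together these results bound $\la_1(\Omega)$ when $\Omega$ is itself convex. For a general open set they give nothing, since for $d\geq2$ the inradius does not bound $\la_1$ from below. One can go through perimeters and Cheeger's inequality instead, but this loses a factor $\pi^2$.

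We show that nothing need be lost. If an open set $\Omega\subseteq\R^d$ is covered by convex sets $K_j$, then
\begin{equation}\label{eigen}
\la_1(\Omega)^{-1/2}\leq\frac2\pi\sum_jr(K_j).
\end{equation}
To our knowledge this is new even when all the $K_j$ are strips in the plane. It is one case of a general principle. Let $a=\sum_jr(K_j)$, let $\Omega$ have finite measure, and let $F$ be a locally bounded Borel function with $F(s,\xi)\geq F(s,0)$. Then every compactly supported Lipschitz function $u$ that vanishes outside $\Omega$ satisfies
\begin{equation}\label{principle}
\frac1{\Le(\Omega)}\int_\Omega F(|u|,|\nabla u|)\,dx\;\geq\;\inf_{f(0)=f(2a)=0}\;\frac1{2a}\int_0^{2a}F(|f|,|f'|)\,dt .
\end{equation}
No convexity or homogeneity of $F$ is required, and the right hand side is optimal for every $F$, every $d$ and every choice of the inradii. In this sense the worst way of assembling convex sets is always the one-dimensional one: a stack of parallel slabs.

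In Section~\ref{sec.2} we turn the proofs of the plank theorems into a motion. Theorem~\ref{teo.evac} moves all the points of the space at speed at most one, without compression, so that at time $a$ the sets $K_j$ are empty. The choice of the displacement is Bang's, in the forms given by Kadets and Ball (see also \cite{ambrus,balitskiy}), and a measure-theoretic use of Bang's lemma appears in the work of Bakaev and Polyanskii \cite{bakpol} on partial coverings. What we exploit is that \emph{all the intermediate positions} are free of compression. This yields the integral inequality of Corollary~\ref{cor.cut}, a continuous relative of the cut bound for flows over time \cite{forful}, and a short proof of \eqref{eigen}.

Section~\ref{sec.3} contains the main result, Theorem~\ref{teo.main}. From Corollary~\ref{cor.cut} we build a rearrangement which plays, for the sum of the inradii, the role that Schwarz symmetrization \cite{polsze} plays for the volume. We deduce \eqref{principle} and illustrate it with Poincar\'e inequalities, torsional rigidity, nodal domains and Robin eigenvalues.

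In Section~\ref{sec.4} we consider the maximin problem of \cite{tilzuc} with convex cells in $\R^d$. We prove that for fine coverings the terms $\frac2\pi r(K_j)$ in \eqref{eigen} can be replaced, up to an arbitrarily small error, by the smaller numbers $\la_1(K_j)^{-1/2}$, and we compute the limit of the problem on a convex body. Whether this replacement is possible for every covering is left open.

\smallskip

\paragraph{\textbf{Notation}} We write $|\cdot|$ for the Euclidean norm of $\R^d$, $\|\cdot\|$ for a general norm, and $\|\cdot\|_*$ for its dual. The Lebesgue measure, in any dimension, is $\Le$, and $t_+=\max\{t,0\}$. The space of real Lipschitz functions on $\R^d$ with compact support is $\mathrm{Lip}_c$. For an open set $\Omega$, the number $\la_1(\Omega)$ is the infimum of $\int|\nabla u|^2/\int u^2$ over the non-zero $u\in C_c^\infty(\Omega)$, with $\la_1(\emptyset)=+\infty$. The supremum of an empty set of positive numbers is $0$.

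\section{Evacuating a convex covering}\label{sec.2}

In this section and in the next one a norm $\|\cdot\|$ is fixed. The \emph{inradius} $r(K)$ of a set $K$ is the supremum of the radii of the balls of this norm contained in $K$. A \emph{plank} is a set $\{x:|\psi\cdot x-c|<r\}$ with $\|\psi\|_*=1$; its inradius is $r$ and its width is $2r$.

\begin{definition}[Admissible family]
A finite or countable family $\{K_j\}$ of open convex sets is \emph{admissible} if the norm is the Euclidean one, or if all the $K_j$ are planks. Its \emph{size} is $\sum_jr(K_j)$.
\end{definition}

\begin{definition}[Covering]\label{def.cov}
A family $\{K_j\}$ \emph{covers} an open set $\Omega$ if $\Le(\Omega\setminus\bigcup_jK_j)=0$. Given $0<a<+\infty$, we say that $\Omega$ is \emph{$a$-covered} if it is covered by an admissible family of size at most $a$.
\end{definition}

\begin{remark}[Partitions]
Since null sets are neglected, the open cells of a convex partition of $\Omega$ form a covering. In general the $K_j$ may overlap, cross one another, and leave $\Omega$.
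\end{remark}

All the geometry that we need is in the following statement.

\begin{theorem}[Evacuation]\label{teo.evac}
Let $\{K_j\}_{j=1}^n$ be a finite admissible family of size less than $a$, and let $B$ be an open ball. There exists a Borel field $v\colon\R^d\to\R^d$, with finitely many values and with $\|v\|\leq1$, such that the maps $T_t(y):=y+tv(y)$ satisfy:
\begin{itemize}
\item[(i)] $T_t$ is injective for every $t\geq0$;
\item[(ii)] $T_a(y)\notin B\cap\bigcup_jK_j$ for every $y\in\R^d$.
\end{itemize}
In particular, for every Borel function $h\geq0$ and every $t\geq0$,
\begin{equation}\label{nocompression}
\int_{\R^d}h(T_t(y))\,dy\leq\int_{\R^d}h(x)\,dx.
\end{equation}
\end{theorem}

The proof uses two lemmas. The first one is Bang's selection, performed at every point of the space.

\begin{lemma}\label{lem.bang}
Let $A$ be the disjoint union of finite non-empty sets $A_1,\dots,A_n$. For $\alpha\in A$ let $z_\alpha\in\R^d$, and let $f_\alpha$ be an affine function with gradient $\phi_\alpha$. Assume that
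\begin{itemize}
\item the matrix $(\phi_\alpha\cdot z_\beta)_{\alpha,\beta\in A}$ is symmetric and positive semidefinite;
\item $\phi_\alpha\cdot z_\alpha$ has the same value $m_j$ for all $\alpha\in A_j$;
\item for every $j$, some convex combination of $\{f_\alpha\}_{\alpha\in A_j}$ vanishes identically.
\end{itemize}
Then there are Borel maps $\alpha_j\colon\R^d\to A_j$ such that, with $Z(y):=\sum_jz_{\alpha_j(y)}$, the map $y\mapsto y+tZ(y)$ is injective for every $t\geq0$, and
\begin{equation}\label{outside}
f_{\alpha_j(y)}\big(y+Z(y)\big)\geq m_j\quad\text{for all $y$ and all $j$.}
\end{equation}
\end{lemma}

\begin{proof}
For $\kappa=(\alpha_1,\dots,\alpha_n)\in A_1\times\dots\times A_n$ put $z_\kappa=\sum_jz_{\alpha_j}$, $\phi_\kappa=\sum_j\phi_{\alpha_j}$, and
\[
J_y(\kappa):=\sum_jf_{\alpha_j}(y)+\tfrac12\,\phi_\kappa\cdot z_\kappa .
\]
Fix a total order on the $\kappa$'s and let $\kappa(y)=(\alpha_j(y))_j$ be the first maximizer of $J_y$. This is a Borel function of $y$.

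Let $x=y+Z(y)$ and $\alpha=\alpha_j(y)$. Replacing $\alpha$ with $\beta\in A_j$ does not increase $J_y$. By the symmetry of the matrix, this reads
\[
f_\beta(x)-f_\alpha(x)+m_j-\phi_\beta\cdot z_\alpha\leq0 .
\]
Average over $\beta$ with weights that annihilate the $f_\beta$, and hence also the $\phi_\beta$. This gives \eqref{outside}.

Suppose now that $y+tZ(y)=y'+tZ(y')$, and let $\kappa=\kappa(y)$, $\kappa'=\kappa(y')$. Then
\begin{align*}
\big[J_y(\kappa)-J_y(\kappa')\big]+\big[J_{y'}(\kappa')-J_{y'}(\kappa)\big]
&=(\phi_\kappa-\phi_{\kappa'})\cdot(y-y')\\
&=-t\,(\phi_\kappa-\phi_{\kappa'})\cdot(z_\kappa-z_{\kappa'})\leq0 .
\end{align*}
Both brackets are non-negative, so they vanish. Thus $\kappa$ and $\kappa'$ maximize both $J_y$ and $J_{y'}$. By the choice of the first maximizer $\kappa=\kappa'$, whence $y=y'$.
\end{proof}

The second lemma is due to Ball \cite{ball}. We recall its proof for completeness.

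\begin{lemma}\label{lem.ball}
Let $M$ be a real $N\times N$ matrix with unit diagonal. There exist a diagonal matrix $\Theta$ with entries $\theta_i>0$ and an orthogonal matrix $Q$ such that $H=\Theta MQ$ is symmetric, positive semidefinite, with unit diagonal, and $\sum_i\theta_i^2\leq N$.
\end{lemma}

\begin{proof}
Let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the trace and Hilbert-Schmidt norms. Since $\|\Theta M\|_1\geq\sum_i\theta_i$, this norm has a minimizer $\Theta$ among the positive diagonal matrices with determinant one. By the polar decomposition, $H=\Theta MQ$ is symmetric and positive semidefinite for some orthogonal $Q$. For every positive diagonal $D$ with determinant one,
\[
(\tr H)^2\leq\|DH\|_1^2\leq\|DH^{1/2}\|_2^2\,\|H^{1/2}\|_2^2=\tr H\,\sum_iD_{ii}^2H_{ii}.
\]
So $\sum_iD_{ii}^2H_{ii}$ is minimal when $D$ is the identity, which forces the $H_{ii}$ to be equal. Multiplying $\Theta$ by a constant we make them equal to one. Finally $\theta_i=(HQ^T)_{ii}$, and the Cauchy-Schwarz inequality for $H$ gives $\theta_i^2\leq(QHQ^T)_{ii}$. Summing over $i$ we obtain $\sum_i\theta_i^2\leq\tr H=N$.
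\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo.evac}]
In each of the two cases we obtain from Lemma~\ref{lem.bang} a field $Z$ with $\|Z\|\leq a$, and we take $v=Z/a$.

\smallskip
\emph{Convex sets in the Euclidean norm.} Replace $K_j$ with $K_j\cap B$ and discard the empty sets. Let $o_j$ and $r_j$ be the center and the radius of a largest ball in $K_j$, and consider the unit vectors $\nu$ with $o_j+r_j\nu\in\partial K_j$. The origin lies in their convex hull, for otherwise the ball could be moved and enlarged. Choose finitely many of them, $\{\nu_\alpha\}_{\alpha\in A_j}$, with the same property. By convexity $\nu_\alpha\cdot(x-o_j)<r_j$ for all $x\in K_j$. Lemma~\ref{lem.bang} applies with
\[
f_\alpha(x)=r_j\,\nu_\alpha\cdot(x-o_j),\qquad z_\alpha=r_j\nu_\alpha,\qquad m_j=r_j^2 .
\]
By \eqref{outside} the point $y+Z(y)$ lies in no $K_j$, and $|Z|\leq\sum_jr_j<a$.

\smallskip
\emph{Planks in an arbitrary norm.} For $r>0$, the plank $K_j$ is contained in the union of $\lfloor r(K_j)/r\rfloor+1$ planks of inradius $r$. Taking $r$ small, we may assume that the family consists of $N$ planks $\{|\psi_i\cdot x-c_i|<r\}$ with $\|\psi_i\|_*=1$ and $Nr\leq a$. Choose $x_i$ with $\|x_i\|=\psi_i\cdot x_i=1$, and apply Lemma~\ref{lem.ball} to $M_{ij}=\psi_i\cdot x_j$. The vectors $w_k=\sum_jQ_{jk}x_j$ satisfy $\theta_i\,\psi_i\cdot w_k=H_{ik}$. Let $A_i$ consist of two indices $(i,\pm)$, and set
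\[
f_{i,\pm}(x)=\pm\theta_i^2(\psi_i\cdot x-c_i),\qquad z_{i,\pm}=\pm r\theta_iw_i .
\]
For signs $\epsilon,\epsilon'$ we have $\phi_{i,\epsilon}\cdot z_{k,\epsilon'}=r\epsilon\epsilon'\theta_i\theta_kH_{ik}$, so Lemma~\ref{lem.bang} applies with $m_i=r\theta_i^2$. By \eqref{outside} the point $y+Z(y)$ lies in no plank. Moreover, for suitable signs $\epsilon_k$,
\[
\|Z(y)\|\leq r\sum_j\Big|\sum_kQ_{jk}\epsilon_k\theta_k\Big|\leq r\sqrt N\Big(\sum_k\theta_k^2\Big)^{1/2}\leq Nr\leq a .
\]

\smallskip
\emph{Absence of compression.} The space is split into finitely many Borel sets on which $T_t$ is a translation, and their images are disjoint by (i). This gives \eqref{nocompression}.
\end{proof}

\begin{remark}[Directions]\label{rem.dir}
For Euclidean planks with unit normals $e_j$ and inradii $r_j$, the first construction works with $\nu_\alpha=\pm e_j$ and without the ball $B$. It gives $Z=\sum_j\pm r_je_j$. Hence, for finitely many such planks, the size can be replaced in all that follows by $\max_\pm|\sum_j\pm r_je_j|$, which is strictly smaller unless the planks are parallel.
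\end{remark}

The theorems of Kadets and Ball amount to saying that a $1$-Lipschitz function vanishing outside an $a$-covered set cannot exceed $a$. The next result measures how much steeper a function must be in order to reach the height $a$ on a set of given volume.

\begin{corollary}[Cut inequality]\label{cor.cut}
Let $\Omega$ be $a$-covered, and let $\varphi\in\mathrm{Lip}_c$ vanish outside $\Omega$, with $0\leq\varphi\leq a$. Then
\begin{equation}\label{cut}
\Le(\{\varphi=a\})\leq\int_{\R^d}\big(\|\nabla\varphi\|_*-1\big)_+\,dx .
\end{equation}
\end{corollary}

\begin{proof}
It suffices to prove \eqref{cut} for $(1+\varepsilon)\varphi$ and $(1+\varepsilon)a$, and to let $\varepsilon\to0$. So we may assume that the covering $\{K_j\}$ has size less than some $a'<a$. Apply Theorem~\ref{teo.evac} to $K_1,\dots,K_n$, with $a'$ in place of $a$ and with a ball containing the support of $\varphi$. Let $\eta\colon\R\to[0,1]$ be smooth and non-decreasing, with $\eta(a')=0$ and $\eta(a)=1$, and let $g=\|\nabla\varphi\|_*$.

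By \eqref{nocompression} and Fubini's theorem, for a.e.\ $y$ the function $\varphi$ is differentiable at $T_t(y)$ for a.e.\ $t$. Let $E$ be the set of those $y$ with $\varphi(y)=a$ and $\varphi(T_{a'}(y))=0$. For $y\in E$ the quantity $\varphi(T_t(y))+t$ passes from $a$ to $a'$ as $t$ runs over $[0,a']$, and its derivative is at least $1-g(T_t(y))$. Therefore, for a.e.\ $y\in E$,
\[
1\leq\int_0^{a'}\eta'\big(\varphi(T_t(y))+t\big)\,\big(g(T_t(y))-1\big)_+\,dt .
\]
Integrating in $y$ and using \eqref{nocompression} for each $t$, we find
\[
\Le(E)\leq\int_{\R^d}(g(x)-1)_+\int_0^{a'}\eta'(\varphi(x)+t)\,dt\,dx\leq\int_{\R^d}(g-1)_+\,dx .
\]
By (ii) and \eqref{nocompression}, the measure of $\{\varphi=a\}\setminus E$ is at most that of $\{\varphi>0\}\setminus\bigcup_{j\leq n}K_j$, which tends to zero as $n$ exhausts the covering.
\end{proof}

With a different weight along the trajectories one reaches the eigenvalue directly, in a form that tolerates an uncovered part.

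\begin{corollary}[Potential wells]\label{cor.well}
Let $\{K_j\}$ be an admissible family of size at most $a$, and let $0<k<\pi/(2a)$. For every $u\in C_c^\infty(\R^d)$,
\begin{equation}\label{well}
k^2\int_{\R^d}u^2\,dx\leq\int_{\R^d}\|\nabla u\|_*^2\,dx+\frac{k^2}{\cos^2(ka)}\int_{\R^d\setminus\bigcup_jK_j}u^2\,dx .
\end{equation}
\end{corollary}

\begin{proof}
By approximation we may assume that the family is finite and has size less than $a$. Take $T_t$ from Theorem~\ref{teo.evac}, with a ball containing the support of $u$, and let $g=\|\nabla u\|_*$. Then
\[
-\frac{d}{dt}\,\frac{u(T_t(y))^2}{\cos^2(kt)}\leq h_t(T_t(y)),\qquad
h_t:=\frac{2|u|}{\cos^2(kt)}\big(g-k|u|\tan(kt)\big)_+ .
\]
At a point where $u\neq0$, the substitution $\zeta=k|u|\tan(kt)$ gives
\[
\int_0^ah_t\,dt\leq\frac2{k^2}\int_0^\infty(g-\zeta)_+\,d\zeta=\frac{g^2}{k^2},
\]
while $h_t=0$ where $u=0$. Integrating in $t\in(0,a)$ and in $y$, and using \eqref{nocompression}, we obtain
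\[
\int u^2\,dx-\frac1{\cos^2(ka)}\int u(T_a(y))^2\,dy\leq\frac1{k^2}\int g^2\,dx .
\]
By (ii) and \eqref{nocompression}, the second integral is at most the integral of $u^2$ outside $\bigcup_jK_j$.
\end{proof}

Taking $u\in C_c^\infty(\Omega)$ and letting $k\to\pi/(2a)$ proves \eqref{eigen}. The constant in \eqref{well} is exact as well: $k^2$ is the ground state energy of the one-dimensional square well of width $2a$ with walls of height $k^2/\cos^2(ka)$.

\section{Rearrangement on an interval}\label{sec.3}

We now show that the single inequality \eqref{cut} implies all the others. It is convenient to work on half of the interval of length $2a$.

\begin{definition}[Profile]
A \emph{profile} is a non-decreasing Lipschitz function $f$ on $[0,a]$ with $f(0)=0$.
\end{definition}

By reflection at $t=a$, a profile gives a function on $[0,2a]$ that vanishes at both endpoints.

\begin{definition}[Integrand]
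An \emph{integrand} is a locally bounded Borel function $F\colon[0,+\infty)^2\to\R$ such that $F(s,\xi)\geq F(s,0)$ for all $s,\xi\geq0$.
\end{definition}

The main result of the paper is the following one.

\begin{theorem}[Rearrangement]\label{teo.main}
Let $\Omega$ be a non-empty $a$-covered open set of finite measure, and let $u\in\mathrm{Lip}_c$ vanish outside $\Omega$. Put $b=\Le(\Omega)/a$ and $R=[0,a]\times(0,b)$. There exists a measurable function $U$ on $R$ such that
\begin{itemize}
\item[(i)] $t\mapsto U(t,\omega)$ is a profile for every $\omega\in(0,b)$;
\item[(ii)] $\Le(\{U>m\})=\Le(\{|u|>m\})$ for every $m\geq0$;
\item[(iii)] for every integrand $F$,
\[
\int_RF(U,\partial_tU)\,dt\,d\omega\leq\int_\Omega F(|u|,\|\nabla u\|_*)\,dx .
\]
\end{itemize}
\end{theorem}

The idea is to sort each level surface of $u$ from its steepest part to its flattest one. The profile with label $\omega$ crosses each level with the slope that has rank $\omega$ on that level, until we stop it at a suitable height. The difficulty is to show that enough profiles climb high enough within the length $a$.

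We first fix the notation for the proof. Replacing $u$ with $|u|$, we assume that $u\geq0$, and that $\overline m:=\max u>0$, the case $u=0$ being trivial. Let $g$ be a Borel representative of $\|\nabla u\|_*$, equal to zero where $u$ is not differentiable, let $L=\sup g$, and let $V(m)=\Le(\{u>m\})$. For $0<s<\overline m$, let $\mu_s$ be the measure with density $g/|\nabla u|$ with respect to $\mathcal H^{d-1}$ on $\{u=s,\ g>0\}$, and let $P(s)$ be its mass. By the coarea formula \cite{evagar}, $\int P\,ds=\int g\,dx<+\infty$; on the null set of levels where $P(s)=+\infty$ we redefine $\mu_s=0$. For $\omega>0$ set
\[
\sigma(s,\omega):=\inf\big\{\zeta>0:\ \mu_s(\{1/g\leq\zeta\})\geq\omega\big\}\in[1/L,+\infty].
\]
This function is measurable in $s$ and in $(s,\omega)$, and non-decreasing in $\omega$. On $(0,P(s))$ it is the increasing rearrangement of $1/g$ with respect to $\mu_s$, and it is infinite for $\omega>P(s)$. Hence the coarea formula gives, for every Borel function $G\geq0$,
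\begin{equation}\label{coarea}
\iint_{\{\sigma<+\infty\}}G(s,1/\sigma)\,\sigma\,ds\,d\omega=\int_{\{g>0\}}G(u,g)\,dx .
\end{equation}
Finally, the length that the slopes of rank $\omega$ need in order to reach the height $m$ is
\[
\tau(m,\omega):=\int_0^m\sigma(s,\omega)\,ds ,
\]
and we put $c(m):=\sup\{\omega>0:\tau(m,\omega)<a\}$ for $0<m<\overline m$. The function $\tau$ is non-decreasing in both variables. The number $c(m)$ is finite, because $\tau(m,\omega)=+\infty$ as soon as $P<\omega$ on a subset of $(0,m)$ of positive measure.

\begin{lemma}\label{lem.room}
For every $m\in(0,\overline m)$,
\[
V(m)\leq\int_0^{c(m)}\big(a-\tau(m,\omega)\big)\,d\omega .
\]
\end{lemma}

\begin{proof}
Let $\gamma\geq0$ be a Borel function on $(0,m)$ with integral $a$. We claim that
\begin{equation}\label{dual}
V(m)\leq\int_0^\infty\!\!\int_0^m\big(\gamma(s)-\sigma(s,\omega)\big)_+\,ds\,d\omega .
\end{equation}
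If $\gamma$ is bounded, extend it by zero and let $\varphi(x)=\int_0^{u(x)}\gamma\,ds$. This function satisfies the assumptions of Corollary~\ref{cor.cut}, it equals $a$ on $\{u>m\}$, and $\|\nabla\varphi\|_*=\gamma(u)g$ a.e. Thus \eqref{dual} follows from \eqref{cut} and from \eqref{coarea} with $G(s,\xi)=(\gamma(s)\xi-1)_+$. If $\gamma$ is unbounded, we use $\min\{\gamma,k\}+\varepsilon_k$, where the constants $\varepsilon_k\to0$ restore the integral $a$. This increases the right hand side of \eqref{dual} by at most $\varepsilon_k\int P\,ds$, and the claim follows.

Write $c=c(m)$, fix $c'>c$, and let
\[
\sigma_-(s)=\sup_{0<\omega<c}\sigma(s,\omega),\qquad\sigma_+(s)=\sigma(s,c').
\]
Then $\sigma_-\leq\sigma_+$, and $\int_0^m\sigma_-\leq a\leq\int_0^m\sigma_+$ by monotone convergence and the definition of $c$. So there is a function $\gamma$ with integral $a$ and with $\sigma_-\leq\gamma\leq\sigma_+$ a.e.: take $\min\{\sigma_-+k,\sigma_+\}$ for a suitable $k\in[0,+\infty]$. With this choice the inner integral in \eqref{dual} equals $a-\tau(m,\omega)$ for $\omega<c$, is at most $a$ for $c\leq\omega<c'$, and vanishes for $\omega\geq c'$. It remains to let $c'\to c$.
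\end{proof}

The integrand in Lemma~\ref{lem.room} is positive on $(0,c(m))$. Hence there is a unique $\ell(m)\in(0,c(m)]$ such that
\begin{equation}\label{ell}
\int_0^{\ell(m)}\big(a-\tau(m,\omega)\big)\,d\omega=V(m).
\end{equation}
The profiles with $\omega<\ell(m)$ are those that will pass the height $m$. The next lemma shows that these prescriptions are consistent.

\begin{lemma}\label{lem.mono}
The function $\ell$ is non-increasing on $(0,\overline m)$.
\end{lemma}

\begin{proof}
Let $m<m'$. If $c(m')\leq\ell(m)$, then $\ell(m')\leq\ell(m)$. Otherwise $\tau(m',\omega)<a$ for all $\omega\leq\ell(m)$, so that $\sigma$ is finite a.e.\ on $(0,m')\times(0,\ell(m))$. Then \eqref{ell} and \eqref{coarea} give
\begin{align*}
\int_0^{\ell(m)}\big(a-\tau(m',\omega)\big)\,d\omega
&=V(m)-\int_0^{\ell(m)}\!\!\int_m^{m'}\sigma\,ds\,d\omega\\
&\geq V(m)-\Le(\{m<u\leq m'\})=V(m'),
\end{align*}
and again $\ell(m')\leq\ell(m)$.
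\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo.main}]
We construct $U$ on $[0,a]\times(0,+\infty)$, and then check that it vanishes for $\omega>b$.

\smallskip
\emph{The profiles.} Let $h(\omega):=\sup\{m\in(0,\overline m):\ell(m)>\omega\}$, a non-increasing function. If $h(\omega)=0$ we set $U(\cdot,\omega)=0$. Otherwise, for $0<m<h(\omega)$ we have $\omega<\ell(m)\leq c(m)$ by Lemma~\ref{lem.mono}, and so $\tau(m,\omega)<a$. Therefore $\tau(\cdot,\omega)$ is absolutely continuous on $[0,h(\omega)]$, with derivative at least $1/L$, and $\tau(h(\omega),\omega)\leq a$. We let $U(\cdot,\omega)$ be its inverse on $[0,\tau(h(\omega),\omega)]$, and the constant $h(\omega)$ on the rest of $[0,a]$. This is a profile, with Lipschitz constant at most $L$. For $0\leq m<\overline m$,
\begin{equation}\label{levels}
U(t,\omega)>m\quad\Longleftrightarrow\quad h(\omega)>m\ \text{ and }\ t>\tau(m,\omega),
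\end{equation}
which also shows that $U$ is measurable.

\smallskip
\emph{The distribution.} If $\ell$ is continuous at $m\in(0,\overline m)$, then $\{h>m\}=(0,\ell(m))$, and \eqref{levels} and \eqref{ell} give $\Le(\{U>m\})=V(m)$. Only countably many levels are excluded, and both sides are right-continuous in $m$ and vanish for $m\geq\overline m$. Hence the equality holds for every $m\geq0$. For $m=0$ it reads $a\,\Le(\{h>0\})=V(0)\leq ab$. As $h$ is non-increasing, it vanishes for $\omega>b$. This proves (i) and (ii).

\smallskip
\emph{The energy.} Write $F(s,\xi)=F(s,0)+G(s,\xi)$, so that $G\geq0$ and $G(s,0)=0$. By (ii) and $\Le(R)=\Le(\Omega)$, the function $F(U,0)$ on $R$ has the same integral as $F(u,0)$ on $\Omega$. The constant part of a profile gives no contribution to $G$, and on the remaining part the change of variable $t=\tau(s,\omega)$ yields
\[
\int_0^aG(U,\partial_tU)\,dt=\int_0^{h(\omega)}G\big(s,1/\sigma(s,\omega)\big)\,\sigma(s,\omega)\,ds .
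\]
Here $\sigma(s,\omega)$ is finite for a.e.\ $s<h(\omega)$. Integrating in $\omega$ and using \eqref{coarea}, we obtain $\int_RG(U,\partial_tU)\leq\int_\Omega G(u,g)$, and (iii) follows.
\end{proof}

The following consequence contains \eqref{principle}, by reflection of the profiles.

\begin{corollary}[Reduction to one dimension]\label{cor.transfer}
For every integrand $F$ and every $a>0$,
\begin{equation}\label{transfer}
\inf_{\Omega,u}\ \frac1{\Le(\Omega)}\int_\Omega F(|u|,\|\nabla u\|_*)\,dx=\inf_f\ \frac1a\int_0^aF(f,f')\,dt,
\end{equation}
where $\Omega$ and $u$ are as in Theorem~\ref{teo.main} and $f$ ranges over the profiles. The infimum on the left does not change if the inradii of the covering sets are prescribed, with sum $a$.
\end{corollary}

\begin{proof}
The inequality $\geq$ follows from (i), (iii) and Fubini's theorem. For the converse, choose linear coordinates $(x_1,x')$ such that the functional $x_1$ has dual norm one. The box $\Omega_\rho=(0,2a)\times(-\rho,\rho)^{d-1}$ is covered by parallel planks with any prescribed inradii of sum $a$. Given a Lipschitz function $f$ on $[0,2a]$ vanishing at the endpoints, for instance a reflected profile, take $u(x)=f(x_1)\chi_\rho(x')$. Here $0\leq\chi_\rho\leq1$ vanishes outside $(-\rho,\rho)^{d-1}$, equals one on $(1-\rho,\rho-1)^{d-1}$, and has gradient bounded independently of $\rho$. Since $F$ is locally bounded, as $\rho\to\infty$ the average on $\Omega_\rho$ tends to the average of $F(|f|,|f'|)$ on $(0,2a)$.
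\end{proof}

\begin{remark}
The covering enters the proof of Theorem~\ref{teo.main} only through \eqref{cut}. The theorem therefore holds on every open set of finite measure for which \eqref{cut} is available.
\end{remark}

Several sharp inequalities follow by choosing the integrand.

\begin{example}[Poincar\'e inequalities]\label{ex.poincare}
For $1\leq q\leq p<+\infty$ let $\pi_{p,q}$ be the infimum of $\|f'\|_{L^p}/\|f\|_{L^q}$ over the non-zero $f\in W_0^{1,p}(0,1)$. By reflection and scaling, every profile satisfies
\[
\frac1a\int_0^a(f')^p\,dt\geq\Big(\frac{\pi_{p,q}}{2a}\Big)^p\Big(\frac1a\int_0^af^q\,dt\Big)^{p/q}.
\]
Apply this to $U(\cdot,\omega)$, average in $\omega$, and use Jensen's inequality. For $\Omega$ and $u$ as in Theorem~\ref{teo.main} we obtain
\begin{equation}\label{poincare}
\Big(\frac1{\Le(\Omega)}\int_\Omega|u|^q\,dx\Big)^{1/q}\leq\frac{2a}{\pi_{p,q}}\Big(\frac1{\Le(\Omega)}\int_\Omega\|\nabla u\|_*^p\,dx\Big)^{1/p},
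\end{equation}
and the boxes $\Omega_\rho$ show that the constant is optimal. When $p=q$ the measure cancels, and $\Omega$ may have infinite measure (intersect it with a large ball). For one convex set in the Euclidean norm, these are the inequalities of \cite{hersch,protter,makai,brasco,bramaz,prizag}. As $p=q\to\infty$ one has $\pi_{p,p}\to2$, and \eqref{poincare} becomes $\max|u|\leq a\,\mathrm{Lip}(u)$. Applied to the cone over a ball, this is the theorem of Kadets or that of Ball, according to the kind of covering. These theorems, whose proofs entered Section~\ref{sec.2}, are thus the endpoint of a scale of sharp Poincar\'e inequalities.
\end{example}

In the remaining examples the norm is Euclidean.

\begin{example}[Torsional rigidity and nodal domains]
The torsional rigidity $T(\Omega)$ is the supremum of $(\int|u|)^2/\int|\nabla u|^2$ over the non-zero $u\in C_c^\infty(\Omega)$. Since $\pi_{2,1}=2\sqrt3$, every convex covering of $\Omega$ gives
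\[
T(\Omega)\leq\frac{\Le(\Omega)}3\Big(\sum_jr(K_j)\Big)^2 .
\]
Next, let $D$ be a bounded nodal domain of a solution of $\Delta u+k^2u=0$ in $\R^d$, so that $\la_1(D)=k^2$. By \eqref{eigen}, any planks that cover $D$ have total width at least $\pi/k$. This is the distance between consecutive zeros when $d=1$, and the bound does not deteriorate with the dimension.
\end{example}

\begin{example}[Robin eigenvalues]
Let $\Omega$ be bounded and $a$-covered, with $C^2$ or polyhedral boundary. Given $\beta>0$, let $k\in(0,\pi/(2a))$ solve $k\tan(ka)=\beta$, so that $k^2$ is the first Robin eigenvalue of an interval of length $2a$. Then
\begin{equation}\label{robin}
\int_\Omega|\nabla u|^2\,dx+\beta\int_{\partial\Omega}u^2\,d\mathcal H^{d-1}\geq k^2\int_\Omega u^2\,dx\quad\text{for all $u\in C^1(\overline\Omega)$};
\end{equation}
for convex domains see \cite{savo}. Indeed, let $G(s,\xi)=\max_{0\leq y\leq\beta}(2ys\xi-y^2s^2)$, so that $0\leq G\leq\min\{\xi^2,2\beta s\xi\}$. The function $Y(t)=k\tan(k(a-t))$ takes values in $[0,\beta]$, vanishes at $a$, and solves $-Y'=k^2+Y^2$. Hence every profile satisfies
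\[
\int_0^aG(f,f')\,dt\geq\int_0^a\big(Y(f^2)'-Y^2f^2\big)\,dt=k^2\int_0^af^2\,dt .
\]
By Corollary~\ref{cor.transfer} with $F=G-k^2s^2$, we have $\int G(|u_\varepsilon|,|\nabla u_\varepsilon|)\geq k^2\int u_\varepsilon^2$ for $u_\varepsilon=u\min\{1,\mathrm{dist}(\cdot,\R^d\setminus\Omega)/\varepsilon\}$. Bound $G$ by $\beta|\nabla(u_\varepsilon^2)|$ in the boundary layer of width $\varepsilon$, and by $|\nabla u|^2$ elsewhere. Letting $\varepsilon\to0$ gives \eqref{robin}.
\end{example}

\section{A maximization problem for Dirichlet eigenvalues}\label{sec.4}

In this section the norm is Euclidean, $d\geq2$, and $\Omega$ is a non-empty bounded open set. We denote by $w(K)$ the minimal width of a bounded open set $K$, that is, the least width of a plank containing it. In \cite{tilzuc} a string is divided into $n$ parts so that the lowest of their frequencies is as high as possible. For a membrane with convex parts, the corresponding problem is
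\begin{equation}\label{maximin}
\Lambda_n(\Omega):=\sup\Big\{\min_{1\leq j\leq n}\la_1(K_j):\ \text{$K_1,\dots,K_n$ open, convex, covering $\Omega$}\Big\}.
\end{equation}
By the inequality of Hersch and Protter $\la_1(K_j)^{-1/2}\leq\frac2\pi r(K_j)$, so \eqref{eigen} does not apply directly. Nevertheless, the first identity in \eqref{onedim} survives as an asymptotic inequality.

\begin{theorem}[Fine coverings]\label{teo.fine}
Let $S_*=\la_1(\Omega)^{-1/2}$ or, if $\Omega$ is convex, let $S_*=w(\Omega)/\pi$. For every $S\in(0,S_*)$ there exists $\Lambda>0$ such that every finite covering of $\Omega$ by open convex sets with $\la_1(K_j)\geq\Lambda$ satisfies
\[
\sum_j\la_1(K_j)^{-1/2}>S .
\]
In particular,
\begin{equation}\label{limsup}
\limsup_{n\to\infty}\frac{\Lambda_n(\Omega)}{n^2}\leq\la_1(\Omega).
\end{equation}
If $\Omega$ is convex, then
\begin{equation}\label{limit}
\lim_{n\to\infty}\frac n{\Lambda_n(\Omega)^{1/2}}=\frac{w(\Omega)}\pi,
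\end{equation}
and the same holds when \eqref{maximin} is restricted to partitions of $\Omega$.
\end{theorem}

We need to know that a convex set with a large eigenvalue either has negligible volume or is close to a plank.

\begin{lemma}\label{lem.thin}
Let $B$ be a ball, $\varepsilon\in(0,1/3)$ and $\eta>0$. There exists $\Lambda>0$ such that every non-empty open convex set $K\subseteq B$ with $\la:=\la_1(K)\geq\Lambda$ satisfies
\[
\Le(K)\leq\eta\,\la^{-1/2}\qquad\text{or}\qquad(1-3\varepsilon)\,w(K)\leq\pi\,\la^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $w=w(K)$. We recall that $K-K$ contains the open ball of radius $w$ centered at the origin, and that $K$ contains a translate of $(K-K)/(d+1)$. Thus $K$ contains a ball of radius $w/(d+1)$, and $w\leq C_d\la^{-1/2}$.

Choose orthonormal coordinates with $K\subseteq\{0<x_1<w\}$. Let $K'\subseteq\R^{d-1}$ be the projection of $K$, and let $l(x')$ be the length of the chord of $K$ over $x'\in K'$. The function $l$ is concave, and its supremum is $w$ by the property of $K-K$. Suppose that $\Le(K)>\eta\la^{-1/2}$. Then $\Le(K')\geq\eta/C_d$. Being convex and of bounded diameter, $K'$ contains a ball $D_0$ whose radius depends only on $d$, $\eta$ and $B$.

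Pick $x_0'$ with $l(x_0')\geq(1-\varepsilon/2)w$. By concavity, $l\geq(1-\varepsilon)w$ on the ball $D=(1-\varepsilon/2)x_0'+(\varepsilon/2)D_0$. Hence $K$ contains the cylinder $(\varepsilon w,(1-\varepsilon)w)\times D$, and
\[
\la\leq\frac{\pi^2}{(1-2\varepsilon)^2w^2}+\la_1(D).
\]
Since $\la_1(D)$ does not depend on $K$, the second alternative holds if $\Lambda$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo.fine}]
Choose $\varepsilon\in(0,1/3)$ so small that
\[
a:=\frac{\pi S}{2(1-3\varepsilon)}<\frac\pi2S_* .
\]

\emph{Planks leave a definite volume uncovered.} We claim that there is $\delta>0$ such that every finite family of planks of size at most $a$ misses a part of $\Omega$ of measure at least $\delta$. If $S_*=\la_1(\Omega)^{-1/2}$, fix $k$ with $\la_1(\Omega)^{1/2}<k<\pi/(2a)$, and $u\in C_c^\infty(\Omega)$ with $k^2\int u^2>\int|\nabla u|^2$. Since $u$ is bounded, the claim follows from \eqref{well}.

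If $\Omega$ is convex and $S_*=w/\pi$, with $w=w(\Omega)$, we follow Bang \cite{bang}; see \cite{bakpol} for sharper estimates. Take $Z=\sum_j\pm r_je_j$ as in Remark~\ref{rem.dir}. The set $\overline\Omega$ contains a segment of length $w$ in every direction, so there are points $p_j$ with $\pm r_je_j\in p_j+(2r_j/w)\overline\Omega$. By convexity, $y+Z(y)\in\Omega$ whenever
\[
y\in-\sum_jp_j+\Big(1-\frac2w\sum_jr_j\Big)\Omega .
\]
The map $y\mapsto y+Z(y)$ is an injective piecewise translation, and its image avoids the planks. The claim follows with $\delta=(1-2a/w)^d\Le(\Omega)$.

\smallskip
\emph{Fine coverings.} Fix an open ball $B\supseteq\Omega$ and $0<\eta<\delta/S$, and take $\Lambda$ from Lemma~\ref{lem.thin}. Suppose that a finite convex covering satisfies $\la_1(K_j)\geq\Lambda$ and $\sum_j\la_1(K_j)^{-1/2}\leq S$. Both conditions persist if we intersect the $K_j$ with $B$ and discard the empty sets. The sets that satisfy the first alternative of the lemma have total measure at most $\eta S<\delta$. The others lie in planks of total inradius at most $a$. This contradicts the claim.

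\smallskip
\emph{The maximin problem.} Cutting a narrowest plank around $\Omega$ into $n$ equal planks, we see that $\Lambda_n(\Omega)\geq(\pi n/w(\Omega))^2$. When $\Omega$ is convex, the same bound is obtained with a partition, by intersecting these planks with $\Omega$. In particular, for large $n$ the first part of the theorem applies to all the nearly optimal coverings, and it gives $n\,\Lambda_n(\Omega)^{-1/2}\geq S$. Letting $S\to S_*$ we obtain \eqref{limsup} and \eqref{limit}.
\end{proof}

By \eqref{limit}, equally spaced parallel cuts across the narrowest direction are asymptotically the best way of dividing a convex membrane into convex parts. The minimal width takes the place that the length of the string has in \cite{tilzuc}.

We have not been able to remove the fineness assumption from Theorem~\ref{teo.fine}, that is, to decide whether
\[
\la_1(\Omega)^{-1/2}\leq\sum_j\la_1(K_j)^{-1/2}
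\]
holds for every convex covering. When the $K_j$ are planks this is exactly \eqref{eigen}. For convex partitions of a planar convex body it follows, by scaling and monotonicity, from the theorem of Akopyan and Karasev \cite{akokar} on relative inradii.

\end{document}
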